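\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Property}[Theorem]{Property}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\femp}{f^{\mathrm{emp}}}
\newcommand{\fest}{f^{\mathrm{est}}}
\newcommand{\fout}{f^{\mathrm{out}}}
\newcommand{\ed}{\stackrel{\mathrm{def}}{=}}

\title{A Short Proof of Two-Factor Distribution Learning\\ in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Piecewise polynomials are a standard benchmark for learning a real
distribution from samples. Hao, Jain, Orlitsky, and Ravindrakumar showed that
from $n$ samples, a near-linear-time estimator approximates every distribution
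to within $2+\alpha$ times its $\ell_1$ distance from the $t$-piece degree-$d$
polynomials, plus $\cO(\sqrt{t(d+1)/(\alpha^3n)})$. Their proof starts from an
earlier factor-3 algorithm based on convex programming and corrects its output
on a specially graded partition. We prove the same guarantee directly, with a
different estimator. A classical linear smoothing operator already has factor
$2+\alpha$ on one interval, and a short greedy-merging argument finds the
intervals. We assume only the VC inequality and textbook identities for
Legendre polynomials. The running time improves from
$\tilde\cO(nd^{3+\omega})$ to $\cO(n(d+1)^2\log n)$, uniformly in $t$ and
$\alpha$.
\end{abstract}

\section{Introduction}

A basic task in statistical learning is to recover a distribution from its
samples. An unknown distribution $f$ on $\reals$, which may have atoms,
generates independent samples $X^n=X_1,\dots,X_n$. An estimator turns them
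into an approximation $\fest$, and its loss is $\E\|\fest-f\|_1$.

No sample size makes this loss small for all $f$, so the estimator is compared
with the best member of a structured class. We consider the class $\cP_{t,d}$
of densities that are polynomials of degree at most $d$ on each of $t$
consecutive intervals and vanish elsewhere. It approximates unimodal,
log-concave, and Gaussian distributions well, and also their mixtures
\citep{chan14,adls}. Write
\[
\|f-\cP_{t,d}\|_1\ed\inf_{p\in\cP_{t,d}}\|f-p\|_1 .
\]
We call $\fest$ a \emph{$c$-factor approximation} for $\cP_{t,d}$ if for every
$f$,
\[
\E\|\fest-f\|_1\le c\,\|f-\cP_{t,d}\|_1+\cO\big(\sqrt{t(d+1)/n}\big).
\]
The second term vanishes as $n$ grows, so $c$ measures the lasting cost of a
misspecified model.

\section{Contributions}

\textbf{Lower Bounds:}
No factor below 2 is possible when $t\ge2$ \citep{chan14} or $d\ge1$
\citep{turf}. This paper concerns the matching upper bound.

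\medskip\noindent\textbf{Upper Bounds:}
The minimum-distance estimator of \citet{yatracos} has factor 3. The ADLS
algorithm of \citet{adls} approaches that factor in near-linear time. It merges
intervals greedily and fits a polynomial to each by a cutting-plane method.
SURF \citep{surf} uses a linear fit, by interpolation, and has factors between
$2.25$ and $3$ for $1\le d\le8$. For finite classes, factor 2 is due to
\citet{bkm}, and \citet{kst} and \citet{aamand} recently attained it with
optimal sample size. These results do not apply directly to $\cP_{t,d}$, which
is not totally bounded in $\ell_1$ when $t\ge2$.

The main theorem of \citet[Theorem~13]{turf} gives, for $0<\alpha<1$, an
estimator TURF with loss at most
\begin{equation}\label{eq:goal}
(2+\alpha)\,\|f-\cP_{t,d}\|_1+\cO\left(\sqrt{\frac{t(d+1)}{\alpha^3n}}\right)
\end{equation}
and running time $\tilde\cO(nd^{3+\omega})$, where $\omega$ is the matrix
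multiplication exponent. We know of no other proof of this guarantee. Theirs
has four layers: ADLS, with its convex program and inequalities from inside its
analysis; an $\ell_1$ Bernstein-type inequality for derivatives of
polynomials; a two-level geometric partition on which every polynomial is close
to its histogram; and an analysis of the ADLS output after it is corrected on
that partition.

\medskip\noindent\textbf{A Direct Proof:}
Theorem~\ref{thm:main} establishes \eqref{eq:goal} for the same parameters, in
time $\cO(n(d+1)^2\log n)$. It needs no preliminary estimator, convex program,
root finding, derivative inequality, or correction step. The main observation,
Lemma~\ref{lem:kernel}, is that a linear map can fix all degree-$d$ polynomials
and still have norm close to 1 from the $\cA_k$ norm to the $\ell_1$ norm. This
one inequality gives the factor 2 and also controls the merging, in
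Lemma~\ref{lem:merge}. The remaining step, Lemma~\ref{lem:score}, serves only
the running time.

The estimator is not TURF. Its output has $\cO(t/\alpha)$ pieces of degree
$\cO(d/\alpha)$, whereas TURF's has $\cO(t(d+1)/\alpha^3)$ pieces of degree
$d$.

\medskip\noindent\textbf{Borrowed Ideas:}
The merging rule, and the idea of charging a merged interval to those left
unmerged, come from \citet{adls}. We prove what we need about them from
scratch. The route to factor 2, being about as close to every member of the
class as $f$ is, appears in \citet{bkm} and \citet{turf}. The linear map is a
de la Vall\'ee Poussin mean. Such means were constructed for orthogonal
polynomials by \citet{ft}; see \citet{tvb} for their use on the sphere. We
claim no novelty for the kernel or its Cauchy--Schwarz estimate. What we add is
its $\cA_k$-to-$\ell_1$ bound and the use of that bound inside the merging.

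\section{Setup}

\subsection{Notation and Definitions}

We identify an integrable function with the signed measure that has it as
density. Intervals may be open, closed, half-open, or single points. For a
finite signed measure $\nu$ and an interval $J$, let $\|\nu\|_{1,J}\ed|\nu|(J)$
and
\[
\|\nu\|_{\cA_k,J}\ed\sup\sum_i|\nu(J_i)|,
\]
where the supremum is over all families of at most $k$ disjoint intervals
$J_i\subseteq J$. We omit $J$ when it is $\reals$.

The empirical distribution $\femp$ gives each sample mass $1/n$. Unions of $k$
intervals have VC dimension $2k$, so the VC inequality takes the following
standard form. It is our only probabilistic tool.

\begin{Lemma}[\citealp{dl}]\label{lem:vc}
For every distribution $f$ on $\reals$ and every $k\ge1$,
$\E\|\femp-f\|_{\cA_k}=\cO(\sqrt{k/n})$.
\end{Lemma}

Like \citet{turf}, we accept as an estimate any function $g$ of integral 1.
The density $g^+/\int g^+$ is then at least as close to $f$, because it is at
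most $g^+$ and $\|g-f\|_1=2\|(g-f)^+\|_1$. Running time counts arithmetic
operations and comparisons of real numbers. All constants in $\cO(\cdot)$ are
absolute.

\subsection{Preliminaries}

We use two elementary properties of the $\cA_k$ norm.

\begin{Property}\label{prop:sum}
If $J_1,\dots,J_r$ are disjoint intervals, then
$\sum_i\|\nu\|_{\cA_k,J_i}\le\|\nu\|_{\cA_{rk}}$.
\end{Property}
To see this, pool the families of subintervals chosen in the $J_i$.

\begin{Property}\label{prop:sign}
$\|\nu\|_{\cA_k,J}\le\|\nu\|_{1,J}$, with equality if $\nu$ is a polynomial of
degree less than $k$ on $J$.
\end{Property}
For the equality, cut $J$ at the polynomial's at most $k-1$ sign changes.

\section{A 2-Factor Estimator for $\cP_{1,d}$}\label{sec:single}

\subsection{Intuition and Results}

For $d=0$, averaging over an interval has factor 2 because it is linear, fixes
constants, and does not increase norms. We want the same three properties for
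degree $d$. Projection onto the first $d+1$ Legendre polynomials has the first
two. Tapering the expansion over further terms nearly restores the third. Let
\[
a\ed\lceil 2d/\alpha\rceil,\qquad L\ed 2a+d+1\le 5(d+1)/\alpha .
\]

\begin{Lemma}\label{lem:kernel}
For every bounded interval $J$ of positive length there is a linear map $T_J$,
from finite signed measures on $J$ to polynomials of degree less than $L$ on
$J$, such that
\begin{enumerate}
\item[(i)] $T_Jp=p$ for every polynomial $p$ of degree at most $d$;
\item[(ii)] $(T_J\nu)(J)=\nu(J)$;
\item[(iii)] $\|T_J\nu\|_{1,J}\le(1+\alpha/2)\,\|\nu\|_{\cA_L,J}$.
\end{enumerate}
\end{Lemma}

We define the map next and verify the lemma in Appendix~\ref{ap:kernel}. When
$J$ is a single point we let $T_J$ be the identity, which also satisfies
(i)--(iii). A measure on $\reals$ is restricted to $J$ before $T_J$ is applied.

\subsection{Polynomial Kernel Approximation}

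Affine changes of variable preserve masses, degrees, and both norms, so let $J$
have endpoints $\pm1$. Write $\langle g,q\rangle\ed\frac12\int_{-1}^1gq$. The
Legendre polynomials $P_j$ are orthogonal, with $\deg P_j=j$, $P_j(1)=1$, and
$\langle P_j,P_j\rangle=1/(2j+1)$. Define
\[
D_r\ed\sum_{j=0}^r(2j+1)P_j,\qquad
V\ed\frac{D_a\,D_{a+d}}{(a+1)^2},\qquad
\lambda_j\ed\langle V,P_j\rangle,
\]
and
\[
W(x,y)\ed\frac12\sum_{j<L}(2j+1)\lambda_jP_j(x)P_j(y),\qquad
T_J\nu(x)\ed\int_JW(x,y)\,d\nu(y).
\]
Thus $T_J$ multiplies the $j$th Legendre coefficient of $\nu$ by $\lambda_j$.

\subsection{Applying the Estimator}

Suppose $p$ is a polynomial of degree at most $d$ on $J$. For any distribution
$\mu$ we have $T_J\mu-p=T_J(\mu-p)$ on $J$, hence
\begin{equation}\label{eq:local}
\|T_J\mu-p\|_{1,J}\le(1+\alpha/2)\,\|\mu-p\|_{\cA_L,J}.
\end{equation}
Taking $\mu=\femp$ and using the triangle inequality twice,
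\[
\|T_J\femp-f\|_{1,J}\le(2+\alpha/2)\,\|f-p\|_{1,J}+2\,\|\femp-f\|_{\cA_L}.
\]
By Lemma~\ref{lem:vc} the last term has mean $\cO(\sqrt{(d+1)/(\alpha n)})$,
the single-piece rate of \citet[Theorem~12]{turf}.

\section{A 2-Factor Estimator for $\cP_{t,d}$}\label{sec:multi}

With several pieces, \eqref{eq:local} can fail only on the few intervals that
contain a breakpoint of $p$. We therefore seek a partition in which no single
interval is fitted badly. Let
\[
m\ed\lceil26t/\alpha\rceil,\qquad n'\ed\lceil\alpha n\rceil,\qquad
\rho\ed\frac{t(d+1)}{\alpha^3n}.
\]

To keep the running time independent of $\alpha$, we retain only the order
statistics $X_{(\lceil in/n'\rceil)}$, $1\le i\le n'$, and let $\mu$ give each
of them mass $1/n'$. The distribution function of $\mu$ is that of $\femp$
rounded down to a multiple of $1/n'$. The two measures therefore differ by at
most $1/n'$ on every interval, and
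\begin{equation}\label{eq:thin}
\|\mu-\femp\|_{\cA_k}\le k/n'\qquad\text{for all }k.
\end{equation}

The \emph{score} of an interval $J$ is the error of its fit,
\[
\sigma(J)\ed\|\mu-T_J\mu\|_{\cA_L,J}.
\]
Appendix~\ref{ap:score} approximates it by restricting endpoints to a grid.

\begin{Lemma}\label{lem:score}
Given the $\lambda_j$, a bounded interval $J$ of positive length, and the
sorted list of the $s\ge1$ retained samples in $J$, one can compute in time
$\cO(s(d+1)L)$ both $T_J\mu$ and a number $\tilde\sigma(J)$ with
\[
\sigma(J)-\eta\le\tilde\sigma(J)\le\sigma(J),
\qquad\text{where }\eta\ed\frac{8L^2}{(d+1)n'}.
\]
\end{Lemma}

Let $u$ be the uniform density on any fixed bounded interval.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1.}\quad\textbf{Input:} $X^n,t,d,\alpha$.\quad
If $\rho>1$, output $u$. Otherwise:
\begin{enumerate}
\item Take as \emph{cells} the distinct atoms of $\mu$, as one-point intervals,
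and the open gaps between consecutive atoms.
\item While there are at least $4m$ cells: pair adjacent cells from left to
right, leaving at most one unpaired, and compute $\tilde\sigma$ for the union
of each pair. Merge every pair except the $m$ with the largest values, breaking
ties from the left.
\item Let $h$ equal $T_J\mu$ on each cell $J$ and zero outside the cells.
\end{enumerate}
\textbf{Output:} $\fout$, obtained from $h$ by replacing its atoms, if any,
with the multiple of $u$ that has the same total mass.
\end{minipage}}
\end{center}

\begin{Theorem}\label{thm:main}
Let $t\ge1$, $d\ge0$, and $0<\alpha<1$. For every distribution $f$ on $\reals$,
Algorithm~1 maps $X^n\sim f$ in time $\cO(n(d+1)^2\log n)$ to a piecewise
polynomial $\fout$ of integral 1 with
\[
\E\|\fout-f\|_1\le(2+\alpha)\,\|f-\cP_{t,d}\|_1
+\cO\left(\sqrt{\frac{t(d+1)}{\alpha^3n}}\right).
\]
\end{Theorem}

The proof, in Appendix~\ref{ap:main}, also shows that $\alpha^3$ can be
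replaced by $\alpha^2$ once $n\ge t(d+1)/\alpha^4$. It combines the VC
inequality with the following deterministic extension of \eqref{eq:local},
proved in Appendix~\ref{ap:merge}.

\begin{Lemma}\label{lem:merge}
For every $p\in\cP_{t,d}$, the measure $h$ in Algorithm~1 satisfies
\[
\|h-p\|_1\le(1+\alpha)\,\|\mu-p\|_{\cA_{5mL}}+4t\eta .
\]
\end{Lemma}

\appendix

\section{Proofs for Section~\ref{sec:single}}

\subsection{Proof of Lemma~\ref{lem:kernel}}\label{ap:kernel}

For $j\le r$ we have $\langle D_r,P_j\rangle=1=P_j(1)$, so
$\langle D_r,q\rangle=q(1)$ whenever $\deg q\le r$. In particular
$\langle D_r,D_r\rangle=D_r(1)=(r+1)^2$, and for $j\le d$,
\[
\lambda_j=\frac{\langle D_{a+d},D_aP_j\rangle}{(a+1)^2}
=\frac{D_a(1)P_j(1)}{(a+1)^2}=1 .
\]
This gives (i), since $T_JP_j=\lambda_jP_j$, and (ii), since
$\int_{-1}^1W(x,y)\,dx=\lambda_0$.

For (iii) we use the Legendre product formula \citep[\S18.17(ii)]{nist}: for
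$x,y\in[-1,1]$,
\[
P_j(x)P_j(y)=\frac1{2\pi}\int_0^{2\pi}
P_j\big(xy+\sqrt{1-x^2}\sqrt{1-y^2}\cos\theta\big)\,d\theta .
\]
The argument on the right is the inner product $\xi\cdot\zeta$ of the unit
vectors
\[
\xi=\big(x,\ \sqrt{1-x^2}\cos\theta,\ \sqrt{1-x^2}\sin\theta\big),\qquad
\zeta=\big(y,\ \sqrt{1-y^2},\ 0\big).
\]
Since $\deg V<L$, we have $V=\sum_{j<L}(2j+1)\lambda_jP_j$, and so
$W(x,y)=\frac1{4\pi}\int_0^{2\pi}V(\xi\cdot\zeta)\,d\theta$. Put
$c\ed1+\alpha/2$. For every $y\in[-1,1]$,
\[
\int_{-1}^1|W(x,y)|\,dx
\le\frac1{4\pi}\int_{-1}^1\!\int_0^{2\pi}|V(\xi\cdot\zeta)|\,d\theta\,dx
\overset{(a)}=\frac12\int_{-1}^1|V(x)|\,dx
\overset{(b)}\le\frac{(a+1)(a+d+1)}{(a+1)^2}\le c.
\]
Here $(a)$ holds because $d\theta\,dx$ is the area element of the unit sphere,
so we may rotate $\zeta$ to $(1,0,0)$, and $(b)$ is the Cauchy--Schwarz
inequality.

Let $g$ be the sign of $T_J\nu$ and let $\phi(y)\ed\int_{-1}^1g(x)W(x,y)\,dx$.
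Then $\|T_J\nu\|_{1,J}=\int_J\phi\,d\nu$, and $\phi$ is a polynomial of degree
less than $L$ with $|\phi|\le c$ on $J$. Let $\psi_z$ equal $1$ where $\phi>z$
and $-1$ elsewhere, so that $\phi=\frac12\int_{-c}^c\psi_z\,dz$ on $J$. For all
but finitely many $z$, the polynomial $\phi-z$ has at most $L-1$ roots, all
simple. Then $J$ splits into at most $L$ intervals on each of which $\psi_z$ is
constant, whence $\int_J\psi_z\,d\nu\le\|\nu\|_{\cA_L,J}$. Integrating over $z$
gives $\int_J\phi\,d\nu\le c\,\|\nu\|_{\cA_L,J}$. \qed

\section{Proofs for Section~\ref{sec:multi}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ap:main}

If $\rho>1$, the error is at most $2\le2\sqrt\rho$. Assume $\rho\le1$.

\emph{Error.} By Lemma~\ref{lem:kernel}(ii), $h$ has total mass 1, and so does
$\fout$. Fix $p\in\cP_{t,d}$. The atoms of $h$ count in full in $\|h-p\|_1$,
so $\|\fout-p\|_1\le\|h-p\|_1$. With $K\ed5mL$, Lemma~\ref{lem:merge} and
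\eqref{eq:thin} give
\begin{align*}
\|\fout-f\|_1
&\le\|f-p\|_1+(1+\alpha)\|\mu-p\|_{\cA_K}+4t\eta\\
&\le(2+\alpha)\|f-p\|_1+2\|\femp-f\|_{\cA_K}+2K/n'+4t\eta .
\end{align*}
Since $m\le27t/\alpha$, $L\le5(d+1)/\alpha$, and $n'\ge\alpha n$, we have
$K/n=\cO(\alpha\rho)$, and both $K/n'$ and $t\eta$ are $\cO(\rho)$. Taking
expectations by Lemma~\ref{lem:vc}, and then the infimum over $p$,
\[
\E\|\fout-f\|_1\le(2+\alpha)\|f-\cP_{t,d}\|_1+\cO(\sqrt{\alpha\rho}+\rho).
\]
The last term is $\cO(\sqrt\rho)$, and it is $\cO(\sqrt{\alpha\rho})$ when
$\rho\le\alpha$.

\emph{Time.} Sorting takes $\cO(n\log n)$. Expanding in monomials computes the
$\lambda_j$ in time $\cO(L^3)$. As $\rho\le1$, we have $L^3=\cO(n(d+1)^2)$ and
$n'\le2\alpha n$. A round with $r\ge4m$ cells merges
$\lfloor r/2\rfloor-m\ge r/5$ pairs. Hence there are $\cO(\log n)$ rounds, and
sorting the scores costs $\cO(n\log n)$ over all of them. The unions scored in
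a round are disjoint, and each has positive length and contains a retained
sample. By Lemma~\ref{lem:score} their scores cost
$\cO(n'(d+1)L)=\cO(n(d+1)^2)$ per round. The same bound covers Step~3. \qed

\subsection{Proof of Lemma~\ref{lem:merge}}\label{ap:merge}

Write $\Delta\ed\|\mu-p\|_{\cA_{5mL}}$ and $e(J)\ed\|\mu-p\|_{\cA_L,J}$. By
Property~\ref{prop:sum},
\begin{equation}\label{eq:budget}
\sum_Je(J)\le\Delta\qquad\text{over any family of at most $5m$ disjoint
intervals.}
\end{equation}
The pieces of $p$ have at most $t+1\le2t$ endpoints, which we call
\emph{breakpoints}. An interval is \emph{bad} if its interior contains a
breakpoint, and \emph{good} otherwise. For a bounded good interval $J$,
\eqref{eq:local} gives
\begin{equation}\label{eq:good}
\sigma(J)\le e(J)+\|T_J\mu-p\|_{1,J}\le3e(J).
\end{equation}

We first show that every cell $J$ satisfies
\begin{equation}\label{eq:tau}
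\sigma(J)\le\frac{\alpha\Delta}{8t}+\eta .
\end{equation}
On an initial cell $T_J\mu=\mu$, so its score is zero. Any other cell was
formed in a round in which $m$ disjoint unions had $\tilde\sigma$ at least
$\tilde\sigma(J)$. At least $m-2t\ge24t/\alpha$ of these are good. By
\eqref{eq:budget}, one of the good ones, $J'$, has
$e(J')\le\alpha\Delta/(24t)$. Now \eqref{eq:tau} follows from
Lemma~\ref{lem:score} and \eqref{eq:good}:
\[
\sigma(J)-\eta\le\tilde\sigma(J)\le\tilde\sigma(J')\le\sigma(J')\le3e(J').
\]

The final cells and the two rays outside them partition $\reals$. Cut each of
these intervals at the breakpoints in its interior. This leaves at most
$4m+2+2t\le5m$ parts $Q$, of three kinds.
\begin{itemize}
\item If $Q$ is a good cell, then $\|h-p\|_{1,Q}\le(1+\alpha/2)e(Q)$ by
\eqref{eq:local}.
\item If $Q$ lies in one of the rays, then $h=\mu=0$ on $Q$, and
$\|h-p\|_{1,Q}=e(Q)$ by Property~\ref{prop:sign}.
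\item If $Q$ lies in a bad cell $J$, then $h-p$ is a polynomial of degree less
than $L$ on $Q$. By Property~\ref{prop:sign},
$\|h-p\|_{1,Q}=\|h-p\|_{\cA_L,Q}\le\sigma(J)+e(Q)$.
\end{itemize}
Each part of the third kind has a breakpoint as an endpoint, so there are at
most $4t$ of them. Summing over all parts, and using \eqref{eq:budget} and
\eqref{eq:tau},
\[
\|h-p\|_1\le\Big(1+\frac\alpha2\Big)\Delta
+4t\Big(\frac{\alpha\Delta}{8t}+\eta\Big)=(1+\alpha)\Delta+4t\eta .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:score}}\label{ap:score}

Rescale $J$ to have endpoints $\pm1$. Put $q\ed T_J\mu$ and $N\ed s(d+1)$. By
Lemma~\ref{lem:kernel}(iii), $\|q\|_{1,J}\le2s/n'$. Mark the retained samples
in $J$ and the points $\pm(1-i^2/N^2)$, $0\le i\le N$. The marked points in $J$
and the open gaps between consecutive marked points split $J$ into $\cO(N)$
\emph{blocks}. Define $\tilde\sigma(J)$ like $\sigma(J)$, but allowing only
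intervals that are unions of blocks. Clearly $\tilde\sigma(J)\le\sigma(J)$.

\emph{Accuracy.} The function $q(\cos\theta)\sin\theta$ is a linear combination
of $\sin\theta,\dots,\sin L\theta$. Its coefficients
$\frac2\pi\int_0^\pi q(\cos\theta)\sin\theta\sin j\theta\,d\theta$ are at most
$\|q\|_{1,J}$ in absolute value. This gives the standard estimate
\[
|q(x)|\le\frac{L\|q\|_{1,J}}{\sqrt{1-x^2}}\le\frac{L\|q\|_{1,J}}{\sqrt{1-|x|}}.
\]
The integral of $(1-|x|)^{-1/2}$ over a gap is at most $2/N$, and $\mu$
vanishes there. So $|\mu-q|$ has mass at most $4L/((d+1)n')$ on each gap.
Shrinking each of $L$ intervals to the union of the blocks it contains removes
at most $2L$ pieces of gaps. Hence $\sigma(J)-\tilde\sigma(J)\le\eta$.

\emph{Time.} The three-term recurrence evaluates $P_0,\dots,P_L$ at a point in
time $\cO(L)$, which gives the Legendre coefficients of $q$ in time $\cO(sL)$.
With the identity $(2j+1)P_j=(P_{j+1}-P_{j-1})'$, where $P_{-1}=0$, it also
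gives in time $\cO(NL)$ all the masses $Z_i$ that $\mu-q$ assigns to the union
of the first $i$ blocks. Let $M(i,l)$ be the best value attained by at most $l$
allowed intervals within those blocks. It is zero if $i=0$ or $l=0$, and
otherwise
\[
M(i,l)=\max\Big\{M(i-1,l),\ \max_{0\le i'<i}\big(M(i',l-1)+|Z_i-Z_{i'}|\big)\Big\}.
\]
If we keep running maxima of $M(i',l-1)\pm Z_{i'}$, each of the $\cO(NL)$
entries takes constant time. The last entry is $\tilde\sigma(J)$. \qed

\end{document}
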